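# A Short Proof of NP-Completeness and Finite Convergence for the Minimum Maximal Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shi and Yamamoto showed that the decision version of the minimum maximal flow problem is $\mathcal{NP}$-complete, and solved the problem by concave minimization in connected acyclic networks. We give short proofs of both results. Hardness, already for the unit-capacity networks of bipartite graphs, follows from one reduction from Clique. Its proof is a count that applies directly to fractional flows, so it needs neither an integrality theorem nor the hardness of minimum maximal matching. The concave formulation follows from one chain of inequalities, and one argument proves that both cutting plane algorithms are finite. These last two proofs also cover networks with cycles.

**Key words:** maximal flows, NP-completeness, clique, concave minimization, cutting plane

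## 1 Introduction

Let $N$ be a network on a directed graph $G=(V,E)$ with $n$ nodes, a source $s$, a sink $t\neq s$ and capacities $c\in R^E_+$. A *feasible flow* is a vector $\xi$ with $0\le\xi\le c$ whose inflow and outflow agree at each node other than $s$ and $t$. Its *value* $\|\xi\|$ is the net outflow at $s$. The feasible flows form a polytope $\Xi$. A flow $\xi\in\Xi$ is *maximal* if $\eta\in\Xi$ and $\eta\ge\xi$ imply $\eta=\xi$. Writing $\Xi_{\max}$ for the set of maximal flows, the minimum maximal flow problem is

$$P:\qquad \gamma^*=\min\{\|\xi\| \mid \xi\in\Xi_{\max}\}.$$

Shi and Yamamoto [11] established the following for connected acyclic networks.

1. Problem $P$ amounts to minimizing a piecewise linear concave function of a lower bound on the flow.
2. Two cutting plane algorithms find that minimum in finitely many iterations.
3. Deciding whether $\gamma^*\le K$ is $\mathcal{NP}$-complete, even for the unit-capacity networks of bipartite graphs.

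We reprove these as Theorems 2.3, 2.5 and 3.2, the first two with no assumption on $G$. For later solution methods see [2, 8, 12].

The hardness proof in [11] uses augmenting paths, duality, concavity and integrality to identify a special case of $P$ with bipartite minimum maximal matching. It then quotes the $\mathcal{NP}$-completeness of that problem, a theorem of Yannakakis and Gavril [13]. The hardness proof in Section 3 uses none of these and can be read on its own.

That proof combines two earlier ideas. Johnson [6] detected a clique by counting nodes on the two sides of the vertex-edge incidence graph, in his reduction to the balanced biclique problem. Dudycz, Lewandowski and Marcinkowski [1, Section 7], whose construction is the closest to ours, added nodes adjacent to the whole opposite side and counted unmatched nodes. They used this to pass from balanced bicliques to conditional inapproximability of bipartite minimum maximal matching. What we add is that one padding serves both steps, and that the count remains valid for fractional flows. Thus a flow never has to be converted into a matching.

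We take as known the $\mathcal{NP}$-completeness of Clique [7] and three general facts of linear programming [10]:

- A projection of a polyhedron is a polyhedron.
- The vertices of a rational polytope have size polynomial in that of its defining system.
- Rational linear programs are solvable in polynomial time.

## 2 Lower Bounds and Concave Minimization

Following [11], put

$$L=\{l \mid 0\le l\le\xi \text{ for some } \xi\in\Xi\},\qquad \gamma(l)=\max\{\|\xi\| \mid \xi\in\Xi,\ \xi\ge l\}\quad (l\in L),$$

and $\gamma(l)=-\infty$ for $l\notin L$. Let $L_{\max}$ be the set of maximal elements of $L$. Clearly $\Xi_{\max}\subseteq\Xi\subseteq L$.

For $l\in L$, let $l^+$ be any optimal solution of the linear program

$$\max\Big\{\sum_{e\in E}\xi(e) \;\Big|\; \xi\in\Xi,\ \xi\ge l\Big\}.$$

This is the usual way of finding an efficient point above a given point in multiobjective programming.

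**Lemma 2.1** *For each $l\in L$, the flow $l^+$ is maximal and $\|l^+\|\le\gamma(l)$. For each maximal flow $\eta$, we have $\gamma(\eta)=\|\eta\|$.*

Proof: A different feasible flow above $l^+$ would lie above $l$ and have a larger coordinate sum, so $l^+$ is maximal. The inequality holds because $l^+\ge l$. The last statement holds because $\eta$ is the only feasible flow above $\eta$. □

**Lemma 2.2** *$L$ is a polytope, and $\gamma$ is concave and piecewise linear on $L$. In particular, on any nonempty polytope contained in $L$, the minimum of $\gamma$ is attained at a vertex.*

Proof: The bounded set $L$ and the hypograph $\{(l,z)\mid l\in L,\ z\le\gamma(l)\}$ are projections of the polyhedron

$$\{(l,z,\xi)\mid \xi\in\Xi,\ 0\le l\le\xi,\ z\le\|\xi\|\}.$$

Hence both are polyhedra, and on $L$ the function $\gamma$ is the minimum of finitely many affine functions. □

**Theorem 2.3** *In every network, the minimum of $\gamma$ over each of $L$, $\Xi$ and $\Xi_{\max}$ equals $\gamma^*$, and $L_{\max}=\Xi_{\max}$. If $l$ minimizes $\gamma$ over $L$, then $l^+$ solves $P$.*

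Proof: Let $l$ minimize $\gamma$ over $L$. By Lemma 2.1, every maximal flow $\eta$ satisfies

$$\gamma(l^+)=\|l^+\|\le\gamma(l)\le\gamma(\eta)=\|\eta\|.$$

So $l^+$ solves $P$, and taking $\eta=l^+$ gives $\gamma(l)=\gamma(l^+)=\gamma^*$. As $l^+\in\Xi_{\max}\subseteq\Xi\subseteq L$, the three minima agree. Finally, $L$ contains $\Xi$ and each element of $L$ lies below an element of $\Xi$, so the two sets have the same maximal elements. □

### 2.1 Constraints Defining $\Xi$ and $L$

Inside the box $C_0=\{x\mid 0\le x\le c\}$, the set $\Xi$ is defined by $n-2$ conservation equations.

To describe $L$, merge $s$ and $t$ into one node. A feasible flow is then conserved at every node, because net inflows sum to zero. For a node set $X$ of the merged graph, write $x(X,\overline X)$ for the sum of $x$ over the edges leaving $X$, and $x(\overline X,X)$ for the sum over those entering $X$. The next lemma is Hoffman's circulation theorem [3]. For completeness we include a variant of the textbook proof [9, Chapter 11].

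**Lemma 2.4** *A vector $l\in C_0$ belongs to $L$ if and only if it satisfies the $2^{n-1}$ inequalities*

$$l(\overline X,X)\le c(X,\overline X). \tag{2.1}$$

Proof: If $l\le\xi\in\Xi$, then $l(\overline X,X)\le\xi(\overline X,X)=\xi(X,\overline X)\le c(X,\overline X)$.

Suppose $l\notin L$. Choose $x$ with $l\le x\le c$ minimizing $\sum_v d(v)^2$, where $d(v)$ is the net inflow of $x$ at $v$. Since $d\ne0$ and $\sum_v d(v)=0$, the set $X=\{v\mid d(v)>0\}$ is nonempty. The derivative of the objective with respect to $x(u,v)$ is $2(d(v)-d(u))$. Therefore $x=c$ on the edges leaving $X$ and $x=l$ on the edges entering $X$. This gives $l(\overline X,X)-c(X,\overline X)=\sum_{v\in X}d(v)>0$. □

### 2.2 Cutting Plane Algorithm over $\Xi$ or $L$

Let $D$ be $\Xi$ or $L$, with its list of constraints from Section 2.1. Both algorithms of [11] follow the standard outer approximation scheme [4] below.

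**Algorithm**

Step 0: Set $C:=C_0$.

Step 1: Among the vertices of $C$, choose $w$ with $\gamma(w)$ least.

Step 2: If $w\in D$, output $w$ and $w^+$ and stop. Otherwise choose a constraint of the list that $w$ violates, add it to the constraints of $C$, and return to Step 1.

**Theorem 2.5** *In every network, and however the choices are made, the algorithm stops after adding at most $n-2$ constraints if $D=\Xi$, and at most $2^{n-1}$ if $D=L$. At that point $\gamma(w)=\gamma^*$ and $w^+$ solves $P$.*

Proof: Once added, a constraint is satisfied by every later $w$, so it is never chosen again. This gives the bounds.

At termination $\gamma(w)>-\infty$, so all vertices of $C$ lie in $L$, and hence $D\subseteq C\subseteq L$. By Lemma 2.2, $w$ minimizes $\gamma$ over $C$. By Theorem 2.3, the minima over $D$ and $L$ both equal $\gamma^*$. Thus $\gamma(w)=\gamma^*$, and $w^+$ solves $P$. □

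Algorithm I of [11] is the case $D=\Xi$, with ties broken in favor of $\Xi$. Algorithm II is the case $D=L$, with the violated inequality chosen so that $\overline X$ is connected. In the merged graph such a choice always exists, since both sides of (2.1) are additive over the components of $\overline X$. Both algorithms begin with $w=c\notin\Xi$, which Step 1 permits because then $\gamma(c)=-\infty$. The analysis of extreme rays of the dual problem in [11] is therefore not needed.

The last step, from $w$ to $w^+$, is left implicit in [11] but cannot be omitted. On a path $s\to v\to t$ with capacities $1$ and $2$, the function $\gamma$ is constant on $L$, and $w$ may be the zero flow.

## 3 Bipartite Networks and NP-Completeness

Let $B$ be a bipartite graph with sides $V_1$ and $V_2$. Its network $\overline N$ consists of the edges of $B$, directed from $V_1$ to $V_2$, together with edges $(s,u)$ for $u\in V_1$ and $(v,t)$ for $v\in V_2$. All capacities are $1$. This network is acyclic, and it is connected as soon as $B$ has an edge.

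Given a feasible flow $\xi$, the *load* of a node of $B$ is the amount of flow through it. Call the node *free* if its load is less than $1$. On each side of $B$ the loads sum to $\|\xi\|$. A matching $M$ gives a flow of value $|M|$ whose free nodes are the unmatched ones.

**Lemma 3.1** *A feasible flow $\xi$ of $\overline N$ is maximal if and only if no edge of $B$ joins two free nodes.*

Proof: If an edge $(u,v)$ joins free nodes, all three edges of the path $s,u,v,t$ carry less than $1$, so $\xi$ can be increased along it.

Conversely, let $\eta\ge\xi$ be a different feasible flow. A flow is determined by its values on $B$, so $\eta(u,v)>\xi(u,v)$ for some edge $(u,v)$ of $B$. Then $u$ and $v$ have smaller loads under $\xi$ than under $\eta$, so both are free under $\xi$. □

We reduce from Clique:

> *Instance:* A simple undirected graph $H=(U,F)$ and a positive integer $k$.
> *Question:* Does $H$ have $k$ pairwise adjacent vertices?

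**Theorem 3.2** *Given a network with rational capacities and a rational $K$, deciding whether $\gamma^*\le K$ is $\mathcal{NP}$-complete. This remains true for the connected acyclic unit-capacity networks $\overline N$ of bipartite graphs.*

Proof: *Hardness.* Put $r=\binom k2$. We may assume $2\le k<|U|$ and $r\le|F|$, since all other instances of Clique are decided at once.

Let $V_1$ consist of $U$ and $|F|-r$ new nodes, and let $V_2$ consist of $F$ and $k$ new nodes. Join $u\in U$ to $f\in F$ when $u$ is an end of $f$, and join each new node to the whole opposite side. This defines $B$ in polynomial time. With $K=|F|-r+k$ we have

$$|V_1|=K+(|U|-k),\qquad |V_2|=K+r. \tag{3.1}$$

Suppose $H$ has a clique $Q$ of size $k$. Match $Q$ to the $k$ new nodes of $V_2$, and match the $|F|-r$ members of $F$ not contained in $Q$ to the new nodes of $V_1$. The resulting flow has value $K$. Its free nodes are the vertices outside $Q$ and the edges inside $Q$. No two of these are joined in $B$, so the flow is maximal by Lemma 3.1.

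Conversely, take any maximal flow of value at most $K$, integral or not, and let $Z_i$ be the set of its free nodes in $V_i$. At most $K$ nodes on each side have load $1$, so (3.1) gives

$$|Z_1|\ge|U|-k>0,\qquad |Z_2|\ge r>0.$$

By Lemma 3.1, no edge of $B$ joins $Z_1$ to $Z_2$. As both sets are nonempty, neither contains a new node. Hence $Z_2$ is a set of at least $\binom k2$ edges of $H$ whose ends all lie in $U\setminus Z_1$, a set of at most $k$ vertices. That set is therefore a clique of size $k$.

*Membership in $\mathcal{NP}$.* In any network, a flow $w\in\Xi$ with $\gamma(w)\le K$ certifies $\gamma^*\le K$ by Theorem 2.3, and it can be checked by linear programming. If $\gamma^*\le K$, then Lemma 2.2 and Theorem 2.3 give such a $w$ at a vertex of $\Xi$, and so of polynomial size. □

The relation with matchings, which carries the hardness proof in [11], is now a by-product. Only here do we use the fact that $\Xi$ has integral vertices when $c$ is integral [10, Chapter 19].

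**Corollary 3.3** *For the network $\overline N$ of a bipartite graph $B$, the value $\gamma^*$ is the least size of a maximal matching of $B$.*

Proof: By Lemma 3.1, each maximal matching gives a maximal flow, so its size is at least $\gamma^*$. Now take a vertex $w$ of $\Xi$ with $\gamma(w)=\gamma^*$. Being integral, $w$ is the flow of a matching, which extends to a maximal matching $M$. The flow of $M$ lies above $w$, so $|M|\le\gamma(w)=\gamma^*$. □

## 4 Conclusion

Two observations account for the results of [11]. Every admissible lower bound lies below a maximal flow, which gives the concave formulation in any network. A flow of value $K$ in $\overline N$ fills at most $K$ nodes on each side, which gives hardness directly from Clique. Our graphs have nodes of large degree, so the reduction does not recover the degree-three refinement of [13], which is not among the statements of [11].

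The reduction also applies to the *uncontrollable flows* of Iri [5], which are the nonnegative combinations of elementary $s$-$t$ paths. Every flow of $\overline N$ is of this kind, so minimizing the value of a maximal uncontrollable flow is $\mathcal{NP}$-hard on the same networks. The hardness of that problem is attributed in [11] to Iri's report, which we know only through that account.
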